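# INVERSE SPANNING TREE PROBLEMS: SAMPLING THE OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T^*$ be a spanning tree of an undirected network with $n$ nodes and $m$ arcs, and let $D(c)$ be the least $L_1$ change in the cost vector $c$ that makes $T^*$ a minimum spanning tree. We ask what can be learned about $D(c)$ by measuring a few costs, when the network and the tree are known and the costs are unknown numbers in $[0,1]$. Optimality of $T^*$ is expressed by $O(nm)$ conditions, each comparing two costs. We show that, for every $\varepsilon$, one condition can be drawn at random, without reference to $c$, so that every $c$ with $D(c)\ge\varepsilon m$ violates it with probability
$$\Omega\big(\varepsilon^2/\min\{1/\varepsilon,\ \log\log m\}\big).$$
This probability is $\Omega(\varepsilon^3)$ however large the network is. For $m^{-1/2}\le\varepsilon\le1/3$, the bound is best possible in the worst case over networks with at most $m$ arcs. We deduce that a fixed set of $O(m\varepsilon^{-2}\log(1/\varepsilon))$ conditions determines $D(c)$ to within $\varepsilon m$ for all $c\in[0,1]^m$. We also show that $D(c)$ can be estimated to within $\varepsilon m$, with probability 2/3, from a number of measurements that depends on $\varepsilon$ alone.

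## 1. INTRODUCTION

Let $G=(N,A)$ be a connected undirected network with $n$ nodes and $m\ge n$ arcs, and let $T^*$ be a spanning tree of $G$. Given arc costs $c$, the inverse spanning tree problem asks for a cost vector nearest to $c$ in the $L_1$ norm for which $T^*$ is a minimum spanning tree. We denote the optimal distance by $D(c)$. Sokkalingam, Ahuja and Orlin [1996] represented the optimality conditions of $T^*$ by a bipartite *path graph*, and computed $D(c)$ in $O(n^3)$ time by solving an assignment problem on it. Ahuja and Orlin [2000] reduced the time to $O(n^2\log n)$, and Hochbaum [2003] treated convex deviation functions.

Sokkalingam et al. motivate $D(c)$ as a measure of nonoptimality for costs that come from measurements, and they observe that no single cost has much influence on it. All the above algorithms nevertheless require every cost. In this paper we ask whether a small sample will do. If $D(c)$ is large, can a few measurements reveal an exchange that improves $T^*$? Can they tell us the value of $D(c)$? We assume that $G$ and $T^*$ are known and that all costs lie in $[0,1]$. Some bound on the costs is necessary, since otherwise one arc could account for all of $D(c)$.

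Sampling has been studied for other measures of nonoptimality. Chazelle, Rubinfeld and Trevisan [2005] estimate the cost of a minimum spanning tree in sublinear time, and Czumaj and Sohler [2008] test Euclidean minimum spanning trees when distance counts the arcs to be replaced. Neither quantity determines $D(c)$. If $T^*$ is a path of $k$ arcs of cost 1 whose ends are joined by $k$ parallel arcs of cost 0, then one exchange, saving one unit, makes $T^*$ optimal. Yet $D(c)=k=m/2$.

The closest earlier work concerns monotonicity testing, because the optimality conditions say that $c$ is monotone on a partial order of height two. Fischer et al. [2002] test 0-1 functions on any order with $m$ elements using $O(\sqrt{m/\varepsilon})$ queries. Berman, Raskhodnikova and Yaroslavtsev [2014] carry such testers over to the $L_1$ distance. Better bounds are known for special orders, such as rooted forests and orders that exclude a minor (Fischer et al. [2002], Bhattacharyya et al. [2012]). Path graphs, however, can contain arbitrarily large complete bipartite graphs. For general orders of height two, Fischer et al. show that nonadaptive testers need $m^{\Omega(1/\log\log m)}$ queries; Yoshida [2026] gives stronger lower bounds for real values under the Hamming distance. We know of no earlier bound for path graphs that is independent of their size.

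We determine, up to a constant factor, how well a single random condition can perform in the worst case. Suppose that $D(c)\ge\varepsilon m$. A simple sampler finds a violated condition with probability $\Omega(\varepsilon^2/\log\log n)$. A second sampler, constructible in polynomial time for each fixed $\varepsilon$, succeeds with probability $\Omega(\varepsilon^3)$. For $m^{-1/2}\le\varepsilon\le1/3$, the better of the two is optimal in the worst case over networks with at most $m$ arcs. Thus both the exponent 3 and the factor $\log\log m$ belong to the problem. This optimality statement concerns the sampling of one condition, and we do not claim it for adaptive methods that measure many costs. Since $D(c)<n$, the hypothesis $D(c)\ge\varepsilon m$ is of interest for sparse networks. Theorem 1 states the sampling bounds for all densities.

Section 2 reduces the question to one about matchings. Section 3 constructs the two samplers, and Section 4 proves that they are optimal. Section 5 derives a formulation with a linear number of constraints and an estimator for $D(c)$. Section 6 treats the weighted and minimax problems.

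## 2. TRANSFORMATION TO MATCHING PROBLEMS

We use the notation of Sokkalingam et al. [1996]. Let $N^1$ be the set of tree arcs and $N^2$ the set of nontree arcs. For $j\in N^2$, let $P_j$ be the tree path between the endpoints of $j$. The path graph has node set $N^1\cup N^2$ and arc set $A^0=\{(i,j):i\in P_j\}$. We call the members of $A^0$ *conditions*. A cost vector $c$ *violates* $(i,j)$ if $c_i>c_j$, and in that case replacing $i$ by $j$ gives a cheaper tree. For $B\subseteq A^0$, let
$$D_B(c)=\min\{\|d-c\|_1 : d_i\le d_j\text{ for all }(i,j)\in B\}.\tag{1}$$
Then $D=D_{A^0}$. We allow parallel arcs but no loops. Logarithms written $\log$ have base 2, and $\log\log n$ is read as 1 when it is smaller than 1.

A *pattern* is a set $\xi\subseteq N^1\cup N^2$, whose members we call *marked*. It *violates* $(i,j)$ if both $i$ and $j$ are marked. Let $\nu_B(\xi)$ be the size of a largest matching among the conditions in $B$ that $\xi$ violates, and let $\nu=\nu_{A^0}$. A cost vector $c$ and a threshold $\lambda$ define the pattern
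$$\xi(c,\lambda)=\{i\in N^1:c_i>\lambda\}\cup\{j\in N^2:c_j\le\lambda\}.$$
The following threshold decomposition is standard (see Berman et al. [2014]).

**Property 1.** *For every $B\subseteq A^0$ and $c\in[0,1]^m$, we have $D_B(c)=\int_0^1\nu_B(\xi(c,\lambda))\,d\lambda$.*

**Proof.** The duality argument of Sokkalingam et al. applies to any $B$. It gives a matching in $B$ over which the differences $c_i-c_j$ sum to $D_B(c)$. A pair $(i,j)$ of this matching is violated by $\xi(c,\lambda)$ whenever $c_j\le\lambda<c_i$. Hence the integral is at least $D_B(c)$.

Conversely, let $d$ be feasible in (1). Every condition in $B$ violated by $\xi(c,\lambda)$ has an endpoint $k$ for which exactly one of $c_k$ and $d_k$ exceeds $\lambda$. There are therefore at least $\nu_B(\xi(c,\lambda))$ such indices $k$. Integration over $\lambda$ shows that $\|d-c\|_1$ is at least the integral. ♦

It follows that some threshold has $\nu(\xi(c,\lambda))\ge D(c)$. Each condition violated by this pattern is violated by $c$, so it suffices to analyze a sampler on patterns. In the other direction, a pattern $\xi$ yields the 0-1 vector $c$ that equals 1 on marked tree arcs and on unmarked nontree arcs. This vector violates the same conditions as $\xi$ and has $D(c)=\nu(\xi)$.

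We will also use the following operation. To *expand* the network by positive integers $u_k$, replace each tree arc $k$ by $u_k$ copies in series and each nontree arc $k$ by $u_k$ copies in parallel. A copy of $i$ and a copy of $j$ form a condition exactly when $(i,j)$ was a condition.

## 3. SAMPLING A VIOLATED CONDITION

Root $T^*$ at any node. A tree path is *vertical* if it is part of a path to the root. Each $P_j$ is the disjoint union of one or two vertical paths, which we call the *legs* of $j$.

Let $s(i)$ be the number of nodes in the subtree below the tree arc $i$, and call $\lfloor\log s(i)\rfloor$ the *rank* of $i$. There are at most $\Lambda=\lceil\log n\rceil$ ranks. An arc has at most one child arc of its own rank, so the tree arcs split into maximal vertical paths of constant rank. We call these *chains*. Give arc $i$ the *length* $\ell(i)=1/s(i)$, plus $1/\Lambda$ if $i$ is the top arc of its chain.

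Along a vertical path the values $s(i)$ are distinct, so the terms $1/s(i)$ of any one rank sum to at most 1. The path meets at most $\Lambda$ chains, and hence its length is at most $\Lambda+1\le2\Lambda$. Let $L_v$ be the path from node $v$ to the root. Since arc $i$ lies on $s(i)$ of these paths,
$$\sum_v\ell(L_v)\le2n,\qquad\text{and}\qquad\sum_v\ell(L_v\cap Y)\ge|Y|\ \text{ for all }Y\subseteq N^1.\tag{2}$$

We associate *windows* with each leg $Q$. The window $W_*$ is the intersection of $Q$ with the chain of its top arc. For each integer $k$ with $1/\Lambda\le2^k<4\Lambda$, the window $W_k$ is the longest segment of $Q$ that starts at the top and has length at most $2^k$. Empty windows are omitted. A leg has at most $\kappa=2\log\Lambda+4$ windows.

The *window sampler* chooses a nontree arc $j$, then a leg of $j$, and then a window of that leg, each uniformly at random. It then chooses an arc $i$ of the window, uniformly in the case of $W_*$ and in proportion to length otherwise, and returns $(i,j)$. With tables of $2^k$-th ancestors and of lengths to the root, one sample takes $O(\log n)$ arithmetic operations.

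The analysis uses the covering argument behind the Hardy–Littlewood maximal inequality. Similar density arguments are used for testing sorted sequences by Ergün et al. [2000] and Ailon et al. [2007].

**Lemma 1.** *A pattern $\xi$ violates the condition returned by the window sampler with probability at least $\nu(\xi)^2/(64\kappa nm)$.*

**Proof.** Write $\nu=\nu(\xi)$ and $\eta=\nu/(8n)$. Call a marked tree arc $i$ *weak* if either of the following holds:

(a) $i$ is the lowest arc of a vertical path $I$ whose marked arcs have total length less than $\eta\,\ell(I)$;

(b) $i$ lies in a subpath of its chain in which less than a fraction $\eta$ of the arcs are marked.

Fix a node $v$. Take the lowest arc of type (a) on $L_v$ together with its path $I$, then the lowest such arc above $I$ together with its path, and so on. These paths are disjoint subpaths of $L_v$, and they contain all its arcs of type (a). Those arcs therefore have total length at most $\eta\,\ell(L_v)$. By (2), there are at most $2\eta n$ arcs of type (a).

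Next cover the arcs of type (b) by a minimal family of the subpaths in (b). No arc lies in three members of this family, so there are at most $2\eta n$ arcs of type (b). In total, at most $\nu/2$ arcs are weak.

Consequently, at least $\nu/2$ marked nontree arcs $j$ have a leg $Q$ containing a marked arc $i$ that is not weak. Let $I$ be the segment of $Q$ from its top down to $i$. If $I$ lies in one chain, then $i\in W_*$, and at least a fraction $\eta$ of $W_*$ is marked. Otherwise $I$ contains the top arc of the chain of $i$, so $1/\Lambda\le\ell(I)\le2\Lambda$. Let $k$ be least with $\ell(I)\le2^k$. Then $W_k$ is a window, it contains $I$, and $\ell(W_k)<2\ell(I)$. Hence at least a fraction $\eta/2$ of its length is marked.

The probability of success is therefore at least $\frac{\nu}{2m}\cdot\frac12\cdot\frac1\kappa\cdot\frac\eta2$. ♦

**Improved Sampler**

To remove the dependence on the size of the network, we first suppose that the pattern is drawn from a known distribution $\mu$. The minimax theorem will later remove this supposition. Let $X_i$ be the event that the tree arc $i$ is marked.

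The next lemma says that, once a small part of each $X_i$ is discarded, the union of these events along any leg is nearly covered by a bounded number of them. The discarded part of $X_i$ is the same for all legs through $i$. The pruning step in the proof is adapted from the smooth histograms of Braverman and Ostrovsky [2007].

**Lemma 2.** *Let $0<\beta,\gamma\le1$. There are events $R_i$ for the tree arcs $i$, and for each leg $Q$ an event $E_Q$ and a set $S_Q\subseteq Q$, such that $\mu(R_i)\le\beta$, $\mu(E_Q)\le\gamma$, $|S_Q|\le5/(\beta\gamma)$, and*
$$X_i\setminus R_i\ \subseteq\ E_Q\cup\bigcup_{k\in S_Q}X_k\qquad\text{for every }i\in Q.\tag{3}$$

**Proof.** Number the arcs of a path descending from the root as $1,2,\dots$, and process arc $t$ in stage $t$. Stage $t$ will depend only on arcs $1,\dots,t$, so different paths agree on their common arcs.

We maintain an increasing list of indices, called *markers*, which is initially empty. Each marker $r$ has a set $S(r)\subseteq\{r,\dots,t\}$. In terms of the current list and sets, define
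$$Z(r)=\bigcup_{k\in S(r)}X_k,\qquad Y(r)=\bigcap_{\text{markers }r_0\le r}Z(r_0).$$
Let $\theta=\beta\gamma/5$. Stage $t$ has three steps.

1. Append the marker $t$, with $S(t)=\emptyset$.
2. Add $t$ to $S(r)$ for every marker $r$ with $\mu(X_t\setminus Z(r))>\theta$. Then set $R_t=X_t\setminus Y(t)$.
3. While some three consecutive markers $r<r'<r''$ satisfy $\mu(Y(r)\setminus Z(r''))\le\gamma$, delete $r'$ from the first such triple.

Each addition to $S(r)$ increases $\mu(Z(r))$ by more than $\theta$, so $|S(r)|\le1/\theta$.

Let $r_1<\dots<r_p$ be the markers at the end of a stage. Since $Y(r_{k+2})\subseteq Z(r_{k+2})$, each event $Y(r_k)\setminus Y(r_{k+2})$ has probability greater than $\gamma$. The events $Y(r_k)$ decrease with $k$, so these differences are pairwise disjoint for odd $k$. Thus $p\le2/\gamma+2$, and there are never more than $2/\gamma+3\le5/\gamma$ markers. After step 2, every marker satisfies $\mu(X_t\setminus Z(r))\le\theta$. Hence $\mu(R_t)\le5\theta/\gamma=\beta$.

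A deleted marker never returns, and the events $Z(r)$ only grow. Therefore, throughout step 3 of any stage $s$, every current marker $r$ satisfies
$$X_t\setminus R_t\subseteq Y(r)\subseteq Z(r)\qquad\text{for }r\le t\le s.\tag{4}$$

Now let $Q$ consist of the arcs $a,\dots,b$. At the end of stage $b$, both 1 and $b$ are markers. Let $r''$ be the first marker that is at least $a$, and put $S_Q=S(r'')$, which is a subset of $Q$. By (4), the inclusion (3) holds for the arcs $r'',\dots,b$. If $r''=a$, we take $E_Q=\emptyset$.

Otherwise, the marker $r$ preceding $r''$ satisfies $r<a<r''$. When $r''$ was appended, its predecessor was $r''-1>r$. So $r$ and $r''$ became consecutive through a deletion in some stage $s$ with $r''\le s\le b$. Let $E_Q$ be the event $Y(r)\setminus Z(r'')$ at the moment of that deletion. Then $\mu(E_Q)\le\gamma$. For $a\le t<r''$, (4) shows that $X_t\setminus R_t\subseteq E_Q\cup Z(r'')$ held at that moment. Since $Z(r'')$ has not shrunk, (3) follows. ♦

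Let $v_B(\xi)$ be the number of conditions in $B$ that $\xi$ violates.

**Lemma 3.** *Let $\Delta$ be an integer with $1\le\Delta\le n$. For every $\mu$ there are a function $f$ from patterns to $\{0,\dots,n+2m\}$ with mean at most $\Delta/2$ under $\mu$, and a set $B$ of at most $320\,nm^2/\Delta^2$ conditions, such that*
$$\nu(\xi)\le f(\xi)+v_B(\xi)\qquad\text{for every pattern }\xi.\tag{5}$$

**Proof.** Apply Lemma 2 with $\beta=\Delta/(4n)$ and $\gamma=\Delta/(8m)$. Let $f$ be the sum of the indicators of all the events $R_i$ and $E_Q$, with one term $E_Q$ for each leg of each nontree arc. Its mean is at most $\beta n+2\gamma m=\Delta/2$. Let $B$ consist of the pairs $(k,j)$ with $k\in S_Q$ for a leg $Q$ of $j$. Then $|B|\le10m/(\beta\gamma)=320\,nm^2/\Delta^2$.

Take a matching of conditions violated by $\xi$. Let $(i,j)$ belong to it, and let $Q$ be the leg of $j$ containing $i$. By (3), either $\xi\in R_i$, or $\xi\in E_Q$, or $\xi$ violates a condition $(k,j)\in B$. Each case contributes one unit to the right side of (5), and different pairs of the matching contribute different units. ♦

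Only finitely many pairs $(f,B)$ can arise in Lemma 3. By the minimax theorem, there is a distribution on these pairs under which the expected value of $f(\xi)$ is at most $\Delta/2$ for *every* pattern $\xi$. We can compute a distribution that is almost as good.

**Lemma 4.** *In time $m^{O(nm^2/\Delta^3)}$ one can compute a distribution on pairs $(f,B)$, each satisfying (5) and $|B|\le320\,nm^2/\Delta^2$, under which the expected value of $f(\xi)$ is at most $3\Delta/4$ for every $\xi$.*

**Proof.** In any stage of Lemma 2, all the events considered are determined by the marks of the current arc and of the arcs in the sets $S(r)$. These number at most $L=\lceil25/(\beta\gamma^2)\rceil+1=O(nm^2/\Delta^3)$.

Following Sherali and Adams [1990], define a *local distribution* to be a family of distributions, one on the marks of each set of at most $L$ tree arcs, that agree on common subsets. The local distributions form a polytope $\mathcal P$ with a description of size $n^{O(L)}$, and every pattern gives a point of $\mathcal P$. Each probability estimate in Lemma 2 involves at most $L$ arcs, while (3) and (5) hold pattern by pattern. Hence Lemmas 2 and 3 remain valid for $\mu\in\mathcal P$. The mean $\mu(f)$ is then a linear function of $\mu$ with integer coefficients between 0 and $n+2m$.

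Consider the system consisting of $\mu\in\mathcal P$ and the inequalities $\mu(f)\ge3\Delta/4$ for all possible outputs $f$. It is infeasible, and the procedure above is a separation routine for it. The ellipsoid method (Grötschel, Lovász and Schrijver [1988], Chapter 6) finds, in time $m^{O(L)}$, outputs $f_1,\dots,f_p$ whose inequalities already have no common solution in $\mathcal P$. By linear programming duality, we can then compute a convex combination $\bar f$ of them with $\mu(\bar f)\le3\Delta/4$ on all of $\mathcal P$. ♦

The *improved sampler* draws $(f,B)$ from this distribution and returns a uniformly random member of $B$, or an arbitrary condition if $B$ is empty. If $\nu(\xi)\ge\Delta$, then (5) shows that $v_B(\xi)$ has expected value at least $\Delta/4$. The returned condition is thus violated with probability at least $\Delta^3/(1280\,nm^2)$. Since $\nu$ is an integer, a fractional $\Delta$ may be rounded up. Together with Property 1, this proves the following theorem.

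**Theorem 1.** *Fix $G$ and $T^*$, and let $c$ range over $[0,1]^m$.*

*(a) The window sampler returns a condition violated by $c$ with probability $\Omega\big(D(c)^2/(nm\log\log n)\big)$.*

*(b) For each $\Delta\in(0,n]$, one can construct in time $m^{O(nm^2/\Delta^3)}$ a sampler that returns a violated condition with probability at least $\Delta^3/(1280\,nm^2)$ for every $c$ with $D(c)\ge\Delta$.*

*In particular, for each $\varepsilon>0$, one of the two samplers succeeds with probability $\Omega(\varepsilon^2/\min\{1/\varepsilon,\log\log m\})$ for every $c$ with $D(c)\ge\varepsilon m$.*

## 4. OPTIMALITY OF THE SAMPLERS

In this section we construct many patterns with large matchings, no two of which violate the same condition. The spanning tree will be the tree of positions in a game.

Fix an integer $K\ge2$ and a set of $3K^3$ *scenarios*. In round $t$ of the game, the *builder* offers a set $O_t$ of $K^2$ scenarios and the *chooser* picks one of them. The builder wins after round $b$ by exhibiting a round $a$ and a set $J$ of $K^2$ scenarios, each picked in one of the rounds $a,\dots,b$, such that
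$$|J\cap O_t|\le1\qquad\text{for }a\le t\le b.\tag{6}$$

**Lemma 5.** *The builder can win within $h=K^2 4^K$ rounds.*

**Proof.** A *block* is a set of $K$ scenarios, and a *pool* is a list of $K$ disjoint blocks. The builder keeps $K-1$ *reserve* pools $F_1,\dots,F_{K-1}$ and $K$ *records*. A record $\sigma$ has a starting round, a level, a set $J(\sigma)$ of picked scenarios, and a list of at most $K$ unused blocks. A new record starts in the next round, with level 0, an empty set $J(\sigma)$, and a full pool. Initially all records are new.

The reserves, the unused blocks, and the sets $J(\sigma)$ are kept pairwise disjoint. Together they never occupy more than $(K-1)K^2+K\cdot2K^2<3K^3$ scenarios. New pools can therefore always be formed from unoccupied scenarios.

In each round, the builder offers the union of the first unused blocks of the $K$ records. Suppose that the pick lies in the block of $\sigma$. The builder adds it to $J(\sigma)$ and releases the rest of that block. If $\sigma$ now has no unused block, then $|J(\sigma)|=kK$, where $k-1$ is its level. If $k=K$, the builder stops. Otherwise the builder *promotes* $\sigma$ as follows:

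- $\sigma$ moves to level $k$ and receives the pool $F_k$;
- every record of level less than $k$ is released and replaced by a new record;
- a new reserve $F_k$ is formed.

Let $n_k$ be the number of records at level $k$. Each promotion increases $(n_{K-1},\dots,n_0)$ lexicographically, and this vector has $\binom{2K-1}{K-1}\le4^K$ possible values. The records hold at most $K^2$ blocks, so a promotion or a stop occurs at least once in every $K^2$ rounds. The builder thus stops within $h$ rounds.

Let $\sigma$ be the record that causes the stop, let $a$ be its starting round, and let $J=J(\sigma)$. The pool $F_k$ that $\sigma$ received was already the $k$-th reserve in round $a$. Indeed, a renewal of $F_k$ while $\sigma$ had level less than $k$ would have removed $\sigma$. So the $K^2$ blocks that $\sigma$ uses all exist in round $a$ and are disjoint, and each contains exactly one member of $J$.

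From round $a$ on, each member of $J$ lies in a reserve, in an unused block of $\sigma$, or in $J(\sigma)$. It is therefore never in a block of another record. Hence $J\cap O_t$ is contained in the current block of $\sigma$, which gives (6). ♦

**Lemma 6.** *For all integers $K\ge2$ and $q\ge1$, there is a simple network with $m\le q\,2^{16^K}$ arcs and $m<2n$, together with a spanning tree and $3K^3q^2$ patterns, such that each pattern has $\nu\ge m/(96Kq)$ and no two patterns violate the same condition.*

**Proof.** Fix a deterministic strategy as in Lemma 5. For every sequence of picks after which play continues, including the empty sequence, create a tree arc $i$, and let $O_i$ be the offer made at that point. The parent arc of $i$ corresponds to the sequence without its last pick. For every complete play, create a nontree arc $j$ whose path $P_j$ consists of the tree arcs of rounds $a,\dots,b$ of that play, and let $J_j$ be the winning set. Every play has between $K^2$ and $h$ rounds, so the total number $m_0$ of arcs satisfies $12K\le K^{2K^2}\le m_0\le2K^{2h}$.

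For a scenario $\omega$, let $\xi^\omega$ mark the tree arcs $i$ with $\omega\in O_i$ and the nontree arcs $j$ with $\omega\in J_j$. By (6), no two of these patterns violate the same condition.

We next choose arc multiplicities that make the matchings large. A *fractional cover* for $\omega$ is a vector $z^\omega\in[0,1]^{m_0}$ with $z^\omega_i+z^\omega_j\ge1$ whenever $\xi^\omega$ violates $(i,j)$. We claim that, for every choice of fractional covers, some arc $k$ has $\sum_\omega z_k^\omega\ge K^2/2$.

Suppose that no tree arc has this property. Then at each tree arc $i$ the chooser can pick a scenario $\omega\in O_i$ with $z_i^\omega<1/2$. Let $j$ be the nontree arc of the resulting play. Each $\omega\in J_j$ was picked at some $i\in P_j$, and $\xi^\omega$ violates $(i,j)$. Hence $z_j^\omega>1/2$ for all $K^2$ scenarios in $J_j$, which proves the claim.

By the minimax theorem, there are weights $w_k\ge0$ with sum 1 such that
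$$\sum_\omega\sum_kw_kz_k^\omega\ge K^2/2\qquad\text{for every choice of fractional covers.}\tag{7}$$
Expand the network by $u_k=\lfloor m_0w_k\rfloor+1$, and let $\xi^\omega$ mark all copies of its arcs. The expanded network has at most $2m_0$ arcs. A node cover of the conditions violated by $\xi^\omega$ contains all copies of $i$ or all copies of $j$, for each originally violated pair $(i,j)$. The fractions of the copies that it contains therefore form a fractional cover. By (7) and König's theorem, the expanded network satisfies
$$\sum_\omega\nu(\xi^\omega)\ge m_0K^2/2.$$

Let $r=\lfloor m_0/(12K)\rfloor$, so that $r\ge m_0/(24K)$. Cut a maximum matching of each scenario into pieces of exactly $r$ conditions, and discard the remainder. At most $3K^3r\le m_0K^2/4$ conditions are discarded in all, so there are at least $3K^3$ pieces. Keep $3K^3$ of them, and let each piece define the pattern that marks its $2r$ endpoints. Pieces of the same scenario have no endpoint in common, and pieces of different scenarios cannot violate a common condition.

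Now expand every arc into $q$ copies. For each piece and each $(x,y)\in\{1,\dots,q\}^2$, mark the $x$-th copies of its tree arcs and the $y$-th copies of its nontree arcs. This gives $3K^3q^2$ patterns with $\nu=r$, no two of which violate the same condition.

Finally, replace each nontree arc $(u,v)$ by a nontree arc $(u,v')$, where $v'$ is a new node joined to $v$ by a tree arc that is never marked. The network becomes simple and has $m<2n$. Moreover $m\le4m_0q$, so $r\ge m/(96Kq)$. The bound on $m$ follows from $\log(4m_0)\le3+2K^24^K\log K\le16^K$. ♦

**Theorem 2.** *Let $0<\varepsilon\le1/3$ and $M\ge\varepsilon^{-2}$. There is a simple network with $m\le M$ arcs, a spanning tree, and a family of*
$$\Omega\big(\varepsilon^{-2}\min\{1/\varepsilon,\ \log\log M\}\big)$$
*0-1 cost vectors with $D(c)\ge\varepsilon m$, no two of which violate the same condition. Consequently, every distribution on the conditions has success probability $O(\varepsilon^2/\min\{1/\varepsilon,\log\log M\})$ for one of these vectors.*

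**Proof.** Let $K=\lfloor\min\{1/(96\varepsilon),\ \tfrac14\log\log\sqrt M\}\rfloor$. Suppose first that $K\ge2$, and apply Lemma 6 with $q=\lfloor1/(96K\varepsilon)\rfloor\ge1/(192K\varepsilon)$. Then $m\le q\sqrt M\le M$, every pattern has $\nu\ge\varepsilon m$, and there are $\Omega(K/\varepsilon^2)$ patterns.

If $K<2$, then $\min\{1/\varepsilon,\log\log M\}<192$, and $\Omega(\varepsilon^{-2})$ patterns suffice. Take a path of $q=\lfloor1/(3\varepsilon)\rfloor$ tree arcs with $q$ nontree arcs joining its ends, and make the network simple as above. Then $m=3q\le M$. Marking one arc of the path and one nontree arc gives $q^2$ patterns, each violating a different single condition and having $\nu=1\ge\varepsilon m$.

In both cases we pass from patterns to 0-1 cost vectors as in Section 2. The last assertion holds because the success probabilities for these vectors sum to at most 1. ♦

## 5. A SHORTER FORMULATION AND AN ESTIMATOR

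We now show that most conditions can be dropped before any cost is known. The set that remains is a matching cover of the path graph in the sense of Goel, Kapralov and Khanna [2012]. For general bipartite graphs, their results and the construction of Fischer et al. [2002] show that such covers need a superlinear number of arcs when $\varepsilon$ is a small constant.

**Theorem 3.** *For every $G$, $T^*$ and $0<\varepsilon\le1/6$, there is a set $B$ of $O(m\varepsilon^{-2}\log(1/\varepsilon))$ conditions such that*
$$D(c)-\varepsilon m\le D_B(c)\le D(c)\qquad\text{for all }c\in[0,1]^m.$$
*For some networks, every such set has $\Omega(m\varepsilon^{-2})$ members.*

**Proof.** Let $r=\lceil\varepsilon m\rceil$. If the path graph has no matching of size $r$, then $B=\emptyset$ suffices by Property 1. Otherwise, call a pattern *basic* if it consists of the endpoints of such a matching. There are at most $\binom m{2r}\le(e/(2\varepsilon))^{2r}$ basic patterns.

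The improved sampler with $\Delta=r$ succeeds on each basic pattern with probability at least $p=r^3/(1280m^3)$. Let $B$ consist of $\lceil(2r\ln(e/(2\varepsilon))+3)/p\rceil$ independent samples. This number is $O(m\varepsilon^{-2}\log(1/\varepsilon))$. With probability at least $1-e^{-3}$, every basic pattern violates a member of $B$. Fix such a set $B$.

Let $\xi$ be any pattern. By König's theorem, some set $C$ of $\nu_B(\xi)$ nodes covers the members of $B$ that $\xi$ violates. If $\nu(\xi)\ge|C|+r$, then $\xi\setminus C$ contains a basic pattern. That pattern violates a member of $B$ which $C$ does not cover, a contradiction. Hence $\nu_B(\xi)\ge\nu(\xi)-(r-1)\ge\nu(\xi)-\varepsilon m$, and Property 1 gives the required inequalities.

For the lower bound, apply Theorem 2 with $2\varepsilon$ in place of $\varepsilon$ and with $M$ large. Each of the $\Omega(\varepsilon^{-3})$ vectors must violate at least $\varepsilon m$ members of $B$, and no member is violated twice. ♦

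Nguyen and Onak [2008] showed that matching sizes in graphs of bounded degree can be estimated in constant time. We use the following bound of Yoshida, Yamamoto and Ito [2012]. In a graph with $m$ nodes and maximum degree at most $g$, where $g\ge2$, the size of a maximum matching can be estimated to within $\varepsilon m$, with probability 2/3, using $g^{O(1/\varepsilon^2)}(1/\varepsilon)^{O(1/\varepsilon)}$ adjacency list queries.

**Theorem 4.** *Given $G$, $T^*$ and $0<\varepsilon\le1/2$, a randomized algorithm estimates $D(c)$ to within $\varepsilon m$ with probability at least 2/3, for every $c\in[0,1]^m$, by measuring $(1/\varepsilon)^{O(1/\varepsilon^2)}$ costs.*

**Proof.** Take the set $B$ of Theorem 3 for $\varepsilon/4$. At most $\varepsilon m/4$ nodes of the path graph meet more than $8|B|/(\varepsilon m)$ members of $B$. Delete the conditions at these nodes to obtain $B'$, which has maximum degree $g=O(\varepsilon^{-3}\log(1/\varepsilon))$. By Property 1, the deletion lowers $D_B(c)$ by at most $\varepsilon m/4$. No cost has been measured so far.

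Let $k=\lceil4/\varepsilon\rceil$, and regard each cost as rounded down to a multiple of $1/k$. Since $D_{B'}$ is an $L_1$ distance, this changes it by at most $\varepsilon m/4$. By Property 1, the resulting value is the average of $k$ matching sizes, one for each threshold $0,1/k,\dots,(k-1)/k$.

Each of these matching sizes belongs to a subgraph of $B'$, in which an adjacency list can be read by measuring at most $g+1$ costs. Estimate each of them to within $\varepsilon m/4$ by the cited algorithm. Taking the median of $O(\log k)$ runs reduces each failure probability to $1/(3k)$. The four errors sum to at most $\varepsilon m$. ♦

## 6. WEIGHTED AND MINIMAX INVERSE SPANNING TREE PROBLEMS

Let the arcs have known nonnegative weights $w_k$ with positive total $w(A)$. Let $D^w(c)$ be the least value of $\sum_kw_k|d_k-c_k|$ over the vectors $d$ that make $T^*$ optimal.

**Property 2.** *If the network is expanded by $u$ and each copy of arc $k$ has cost $c_k$, then the unweighted optimal value in the expanded network is $D^u(c)$.*

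**Proof.** A feasible vector for the original network extends to the copies with the same objective value. Conversely, given a feasible vector on the copies, keep for each arc $k$ the copy whose value is nearest to $c_k$. The result is feasible for the original network, and its weighted deviation is no larger. ♦

**Theorem 5.** *Fix $G$, $T^*$, $w$ and $0<\varepsilon\le1/2$, and let $c$ range over $[0,1]^m$. There is a sampler that returns a violated condition with probability $\Omega(\varepsilon^3)$ whenever $D^w(c)\ge\varepsilon\,w(A)$. Moreover, $D^w(c)$ can be estimated to within $\varepsilon\,w(A)$, with probability at least 2/3, from $(1/\varepsilon)^{O(1/\varepsilon^2)}$ measurements.*

**Proof.** Put $\rho=m/(\varepsilon\,w(A))$ and expand the network by $u_k=\lfloor\rho w_k\rfloor+1$. The expanded network has $m'\le2m/\varepsilon$ arcs, and measuring a copy means measuring the original arc. Since an optimal $d$ can be taken in $[0,1]^m$,
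$$\rho D^w(c)\le D^u(c)\le\rho D^w(c)+m.$$
If $D^w(c)\ge\varepsilon\,w(A)$, then $D^u(c)\ge m\ge\varepsilon m'/2$, and Theorem 1(b) applies by Property 2. By Theorem 4, we can estimate $D^u(c)$ to within $\varepsilon m'\le2m$. This determines $D^w(c)$ to within $3m/\rho=3\varepsilon\,w(A)$. Running the estimator with $\varepsilon/3$ in place of $\varepsilon$ completes the proof. ♦

No such result holds for the minimax problem. If all costs equal 1, its optimal value is 0. If the cost of one nontree arc is lowered to 0, its optimal value is 1/2. Distinguishing the two cases requires finding that arc, which takes $\Omega(m-n+1)$ measurements.

## REFERENCES

Ahuja, R. K., and J. B. Orlin. 2000. A faster algorithm for the inverse spanning tree problem. *Journal of Algorithms* **34**, 177-193.

Ailon, N., B. Chazelle, S. Comandur, and D. Liu. 2007. Estimating the distance to a monotone function. *Random Structures and Algorithms* **31**, 371-383.

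Berman, P., S. Raskhodnikova, and G. Yaroslavtsev. 2014. $L_p$-testing. *Proceedings of the 46th ACM Symposium on Theory of Computing*, pp. 164-173.

Bhattacharyya, A., E. Grigorescu, K. Jung, S. Raskhodnikova, and D. P. Woodruff. 2012. Transitive-closure spanners. *SIAM Journal on Computing* **41**, 1380-1425.

Braverman, V., and R. Ostrovsky. 2007. Smooth histograms for sliding windows. *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, pp. 283-293.

Chazelle, B., R. Rubinfeld, and L. Trevisan. 2005. Approximating the minimum spanning tree weight in sublinear time. *SIAM Journal on Computing* **34**, 1370-1379.

Czumaj, A., and C. Sohler. 2008. Testing Euclidean minimum spanning trees in the plane. *ACM Transactions on Algorithms* **4**(3).

Ergün, F., S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. 2000. Spot-checkers. *Journal of Computer and System Sciences* **60**, 717-751.

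Fischer, E., E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. 2002. Monotonicity testing over general poset domains. *Proceedings of the 34th ACM Symposium on Theory of Computing*, pp. 474-483.

Goel, A., M. Kapralov, and S. Khanna. 2012. On the communication and streaming complexity of maximum bipartite matching. *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, pp. 468-485.

Grötschel, M., L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

Hochbaum, D. S. 2003. Efficient algorithms for the inverse spanning-tree problem. *Operations Research* **51**, 785-797.

Nguyen, H. N., and K. Onak. 2008. Constant-time approximation algorithms via local improvements. *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, pp. 327-336.

Sherali, H. D., and W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3**, 411-430.

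Sokkalingam, P. T., R. K. Ahuja, and J. B. Orlin. 1996. Inverse spanning tree problems: formulations and algorithms. Working Paper 3890-96, Sloan School of Management, MIT. Journal version in *Operations Research* **47** (1999), 291-298.

Yoshida, Y. 2026. Testing monotonicity of real-valued functions on DAGs. arXiv:2602.15341.

Yoshida, Y., M. Yamamoto, and H. Ito. 2012. Improved constant-time approximation algorithms for maximum matchings and other optimization problems. *SIAM Journal on Computing* **41**, 1074-1093.
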